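\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\nb}{\bar n}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Structure Identification of Sparse NDS with Generic Subsystems from a Single Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the order of the subsystems can take the place of sensors in identifying a networked dynamic system (NDS). The subsystems are linear, known and generic. The interconnection is static, and both its topology and its weights are unknown. For scalar proper subsystems, the closed-loop poles determine all principal minors of the interconnection matrix, among all networks in which each subsystem has fewer incoming links than states. This condition involves neither the size of the network nor the strength of the coupling. One scalar transfer function supplies these poles when every subsystem lies on a path from the actuator to the sensor. For reciprocal networks with orders at least two, the poles determine the topology and the magnitudes of all weights, among networks in which every subnetwork has more states than links. On regular graphs, both order bounds are within one of the minimum for pole data. With larger orders, the directed result extends to multivariable and strictly proper subsystems, and holds for all sparse networks simultaneously. A consistent estimator under irregular sampling follows, assuming stability, persistent excitation and a compact model set. No efficient algorithm or conditioning bound is claimed.
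\end{abstract}

\begin{IEEEkeywords}
Structure identification, Global identifiability, Principal minors, Irregular sampling, Networked dynamic system
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation and Practical Significance}

The components of a networked dynamic system (NDS) can often be modelled before they are assembled. The unknown part is then the interconnection: which components are linked, and how strongly. Once the network is in operation, only a few of its signals may be accessible. Three difficulties then arise together.

\begin{itemize}
\item \textbf{Few ports:} There may be one actuator and one sensor for a large number of subsystems.
\item \textbf{Unknown topology:} A bound on the number of links is more readily available than their positions.
\item \textbf{Global ambiguity:} The data depend nonlinearly on the weights, so a distant network may fit them equally well.
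\end{itemize}

A single transfer function has about twice as many coefficients as the network has states. If the degrees are bounded, the number of links also grows in proportion to the number of subsystems. Counting therefore leaves room for one sensor to identify an arbitrarily large network of subsystems of fixed order. This paper proves that it does.

\subsection{Literature Review and Existing Gaps}

Ma and Zhou \cite{MaZhou} identify the interconnection of known descriptor subsystems in two stages. They first estimate tangential interpolations from irregular samples, and then solve two linear problems. Their aim is to avoid the condition of \cite{Zhou2024}, which asks the transfer matrix from internal inputs to sensors, or the one from actuators to internal outputs, to have full normal rank. Rank conditions for structure identifiability were also developed in \cite{Zhou2022}. The method of \cite{MaZhou} projects out the directions in which the unknown links act. It therefore needs these directions to be few, and its example has two unknown parameters in a chain of 100 carts. If all links are unknown and there is one sensor, the projected equations do not determine the internal states.

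The closest identifiability results are those of van Waarde, Tesi and Camlibel \cite{vanWaarde2021}. They characterize identifiability of heterogeneous networks when all subsystem outputs are measured. For identical scalar subsystems and unrestricted interconnections, they prove that all nodes must be measured or all must be excited. They also give a two-node example showing that this is not necessary for heterogeneous networks. The general heterogeneous case with few ports is left open.

Other work addresses different settings. Zero forcing gives conditions for undirected networks of identical subsystems on a known graph \cite{vanWaarde2018}. For identical subsystems, a few sensors reveal spectral properties of the graph \cite{Mauroy}. Networks whose links are unknown transfer functions on a known graph are treated in \cite{Hendrickx,Hansson1}. In that model, generic local identifiability does not imply generic global identifiability \cite{Hansson2}, so a Jacobian calculation cannot be relied on to settle uniqueness.

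The matrices that share all their principal minors were described in \cite{Loewy,CGGR}. Reconstruction from a determinant whose diagonal variables can be set at will is studied in \cite{Aravind}. An assembled NDS offers much less, because that determinant is seen only along the curve traced by the subsystem transfer functions. A direct dimension count in the manner of Sontag \cite{Sontag} would require each subsystem order to grow with the total number of unknown links.

\subsection{Main Contributions}

All sufficiency results below concern exactly known subsystems with generic parameters and static links. In this summary the subsystems are scalar and proper.

\begin{itemize}
\item \textbf{Directed networks:} If each subsystem has more states than incoming links, the poles determine the interconnection up to an equivalence that no choice of subsystems can resolve. Under a reachability assumption, so does one transfer function (Theorem~\ref{thm:directed}).
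\item \textbf{Reciprocal networks:} It suffices that all orders are at least two and that every subnetwork has more states than links (Theorem~\ref{thm:reciprocal}).
\item \textbf{All networks at once:} If each order exceeds twice the total degree, one generic choice of subsystems separates all inequivalent networks by their poles (Theorem~\ref{thm:uniform}).
\item \textbf{Near optimality:} On regular graphs, the first two order bounds are within one of the minimum for pole data. They are within a factor of about two for one transfer function (Theorem~\ref{thm:converse}).
\end{itemize}

Theorems~\ref{thm:directed} and~\ref{thm:uniform} also cover multivariable subsystems. The main tool is Lemma~\ref{lem:release}. It shows that a polynomial identity with few free coefficients survives when one of the generic subsystems is replaced by an arbitrary gain. Its proof uses a known criterion for the positivity of multidegrees \cite{Castillo}. The other borrowed ingredients are an integrality result of Lin and Sturmfels \cite{LinSturmfels} and, for Theorem~\ref{thm:uniform}, the structure theorem of \cite{CGGR}.

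\subsection{Paper Organization}

Section II states the problem, and Section III describes the estimator. Section IV contains the theorems. Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

The symbols $\diag\{\cdot\}$ and $\col\{\cdot\}$ denote diagonal and vertical stacking, and $\dagger$ denotes the pseudoinverse. A subscript that is a set selects the corresponding blocks. The transcendence degree of a field $K$ over a subfield $k$ is $\trdeg(K/k)$, and $\PP^d$ is complex projective space.

\section{Problem Formulation and Preliminaries}

\subsection{Model of the NDS}

The NDS has $N$ subsystems
\begin{equation}
\dot x_i=A_ix_i+B_iv_i,\qquad z_i=C_ix_i+D_iv_i .
\end{equation}
Subsystem $i$ has $n_i$ states, $q_i$ inputs, $p_i$ outputs and transfer matrix $G_i(s)$. It is \emph{scalar} if $p_i=q_i=1$. Put $n=\sum_i n_i$, $G=\diag\{G_i\}$ and $D=\diag\{D_i\}$. The stacked signals satisfy
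\begin{equation}
v=\Phi z+bu,\qquad y=c^Tz,
\end{equation}
with scalar $u$ and $y$. This is the model of \cite{MaZhou} with identity descriptor matrices and with the external ports absorbed into $b$ and $c$.

The network is \emph{well posed} if $\det(I-D\Phi)\ne0$. Its \emph{poles} are the $n$ eigenvalues of the closed-loop state matrix, counted with multiplicity. Its transfer function is
\[
H(s)=c^T(I-G(s)\Phi)^{-1}G(s)b .
\]

Each subsystem has a type $\delta_i$ that specifies its parameters.
\begin{itemize}
\item If $\delta_i=0$ (proper), the parameters are the entries of $A_i,B_i,C_i,D_i$.
\item If $\delta_i=1$ (strictly proper), then $D_i=0$ and the parameters are the entries of $A_i,B_i,C_i$.
\item A scalar subsystem may also have relative degree $\delta_i\ge2$. Its parameters are then the coefficients of a monic denominator of degree $n_i$ and a numerator of degree at most $n_i-\delta_i$. It is realized in controllable canonical form.
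\end{itemize}

The \emph{effective order} of subsystem $i$ is
\begin{equation}
\nb_i=q_i\big(\lfloor n_i/q_i\rfloor-\delta_i\big),
\end{equation}
and is assumed to be positive. For a scalar subsystem it equals $n_i-\delta_i$. For a set $T$ of subsystems, write $\nb(T)=\sum_{i\in T}\nb_i$.

A statement holds for \emph{generic subsystems} if it holds outside a proper algebraic subset of the joint parameter space. It then holds on an open dense set, and with probability one under any probability density.

The \emph{graph} of $\Phi$ has one arc from $j$ to $i$ for each nonzero entry of the block $\Phi_{ij}$, weighted by that entry. Loops and parallel arcs are allowed. A \emph{cycle} is a directed cycle that repeats no node. Its weight is the product of its arc weights.

\begin{assumption}\label{as:reach}
Every subsystem can be reached from some subsystem $i$ with $b_i\ne0$, and can reach some subsystem $j$ with $c_j\ne0$.
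\end{assumption}

A subsystem that violates this assumption has no effect on $H$.

\subsection{Model of Input Generation and Sampling}

The input is $u(t)=\sum_{l=1}^{n+1}\cos\omega_lt$, with distinct positive frequencies. The output is sampled at known deterministic instants $0\le t_1<t_2<\cdots$, whose gaps are bounded below by a positive constant. The gaps may be unequal and arbitrarily long. The measurement errors have zero mean, are uncorrelated, and have variance at most $\sigma^2$.

\subsection{Problem Formulation and Preliminaries}

\textbf{Identification Problem:} Given the subsystems and a sparsity bound, determine $\Phi$ from the poles, from $H$, or from samples of $y$.

Some ambiguity is unavoidable. Let $X=\diag\{X_i\}$, where $X_i$ is a $p_i\times q_i$ matrix of indeterminates, and put
\[
f_\Phi(X)=\det(I-X\Phi),\qquad
\Phi_+=\begin{bmatrix}\Phi&b\\c^T&0\end{bmatrix}.
\]
The matrix $\Phi_+$ describes a network with an extra scalar node, whose gain is denoted by $y_0$. Schur complements give
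\begin{align}
\det(I-D\Phi)\,\chi_\Phi(s)&=f_\Phi(G(s))\prod_i\det(sI-A_i),\label{eq:char}\\
f_{\Phi_+}(G(s),y_0)&=f_\Phi(G(s))\,\big(1-y_0H(s)\big),\label{eq:aug}
\end{align}
where $\chi_\Phi$ is the closed-loop characteristic polynomial.

\begin{definition}
The matrices $\Phi$ and $\Phi'$ are \emph{equivalent} if $f_\Phi=f_{\Phi'}$. The triples $(\Phi,b,c)$ and $(\Phi',b',c')$ are equivalent if $\Phi_+$ and $\Phi'_+$ are.
\end{definition}

By \eqref{eq:char} and \eqref{eq:aug}, equivalent matrices have the same poles, and equivalent triples have the same transfer function, for \emph{every} choice of subsystems. Identification up to equivalence is therefore the most that can be asked.

For scalar subsystems, equivalence means equality of all principal minors. If both matrices are symmetric, the minors of orders one and two give
\begin{equation}\label{eq:sym}
\Phi'_{ii}=\Phi_{ii},\qquad \Phi'_{ij}=\pm\Phi_{ij}.
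\end{equation}
The topologies then coincide. So do the matrices, if the signs of the links are known.

The general scalar case is also understood. A \emph{cut} of an irreducible matrix is a partition of its indices into two sets, each of size at least two, for which both off-diagonal blocks have rank one. The associated \emph{cut-transpose} is
\begin{equation}\label{eq:ct}
\begin{bmatrix}W_1&\alpha\beta^T\\ \mu\zeta^T&W_2\end{bmatrix}
\longmapsto
\begin{bmatrix}W_1&\alpha\mu^T\\ \beta\zeta^T&W_2^T\end{bmatrix}.
\end{equation}

\begin{lemma}[Lemma 2.4 and Theorem 1.1 in \cite{CGGR}]\label{lem:cggr}
Let $W,W'$ be square matrices over a field with equal principal minors. Their graphs have the same strongly connected components. On each component, $W'$ is obtained from $W$ by finitely many diagonal similarities, transpositions and cut-transposes.
\end{lemma}

In particular, an irreducible matrix without cuts is determined by its principal minors up to diagonal similarity and transposition \cite{Loewy}.

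\begin{lemma}\label{lem:minimal}
Fix $(\Phi,b,c)$ satisfying Assumption~\ref{as:reach}. For generic subsystems, the network is well posed, controllable and observable.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\section{Two-Stage Structure Identification Algorithm}

\subsection*{Stage 1: Estimation of Interpolation Values}

This stage is the regression of \cite{MaZhou,Zhou2024} for one sensor. The steady-state output of a stable network is $\psi(t)^T\eta$, where
\begin{align*}
\psi(t)&=\col\{\cos\omega_lt,\,-\sin\omega_lt\}_{l=1}^{n+1},\\
\eta&=\col\{\operatorname{Re}H(j\omega_l),\,\operatorname{Im}H(j\omega_l)\}_{l=1}^{n+1}.
\end{align*}
Let $\Gamma_M$ have rows $\psi(t_1)^T,\dots,\psi(t_M)^T$, and let $Y_M$ be the vector of the first $M$ measurements. Set $\widehat\eta=\Gamma_M^\dagger Y_M$.

\subsection*{Stage 2: Reconstruction of Topology and Weights}

Let $\Theta$ be a compact set of well-posed stable networks $\theta=(\Phi',b',c')$. It may contain many topologies. Take a measurable minimizer
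\begin{equation}\label{eq:est}
\widehat\theta=(\widehat\Phi,\widehat b,\widehat c)\in\arg\min_{\theta\in\Theta}\|\eta(\theta)-\widehat\eta\|.
\end{equation}
Unlike the second stage of \cite{MaZhou}, this problem is not convex. The next section shows when its noise-free solution is unique up to equivalence.

\section{Theoretical Analysis}

\subsection{Identifiability Conditions}

\begin{theorem}[Directed Networks]\label{thm:directed}
Let $r_1,\dots,r_N$ be nonnegative integers with
\begin{equation}\label{eq:cond}
\nb_i\ge r_i+p_i\qquad\text{for all }i.
\end{equation}
Fix any real triple $(\Phi,b,c)$. The following hold for generic subsystems.
\begin{enumerate}
\item If a well-posed $\Phi'$ has at most $r_i$ nonzero entries in each block row $i$ and has the same poles as $\Phi$, then $\Phi'$ is equivalent to $\Phi$.
\item Suppose $(\Phi,b,c)$ satisfies Assumption~\ref{as:reach}. If a well-posed $(\Phi',b',c')$ has at most $r_i$ nonzero entries in each block row $i$ of $[\Phi'\ b']$ and has the same transfer function, then it is equivalent to $(\Phi,b,c)$.
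\end{enumerate}
\end{theorem}

For scalar proper subsystems, \eqref{eq:cond} reads $n_i>r_i$. The positions and sizes of the entries of $\Phi'$ are arbitrary, and so are the out-degrees. The actuator and sensor vectors need not be known.

For a symmetric matrix, a \emph{link} is a nonzero entry on or above the diagonal. A set of nodes \emph{contains} a link if it contains both of its indices.

\begin{theorem}[Reciprocal Networks]\label{thm:reciprocal}
Let all subsystems be scalar with $\nb_i\ge2$, and fix a real triple $(\Phi,b,c)$ with $\Phi$ symmetric. The following holds for generic subsystems. Let $\Phi'$ be symmetric and well posed, and suppose that every nonempty set $T$ of nodes contains fewer than $\nb(T)$ links of $\Phi'$. If $\Phi'$ has the same poles as $\Phi$, then it is equivalent to $\Phi$, and \eqref{eq:sym} holds.

If $(\Phi,b,c)$ satisfies Assumption~\ref{as:reach}, equality of the poles may be replaced by equality of the transfer functions of $(\Phi,b,c)$ and $(\Phi',b',c')$, for any $b',c'$.
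\end{theorem}

In these two theorems the exceptional set of subsystems depends on the true network. By Fubini's theorem, almost every choice of subsystems then works for almost every choice of weights on every topology. Larger orders remove the exceptional weights altogether.

\begin{theorem}[All Networks Simultaneously]\label{thm:uniform}
Let $e_1,\dots,e_N$ be nonnegative integers with $\nb_i\ge2e_i+1$. Call a matrix \emph{admissible} if, for $i=1,\dots,N$, its block row $i$ and block column $i$ together hold at most $e_i$ nonzero entries. The following hold for generic subsystems, with one exceptional set for all networks.
\begin{enumerate}
\item Any two well-posed admissible matrices with the same poles are equivalent.
\item Any two well-posed triples with admissible $\Phi_+,\Phi'_+$ and the same transfer function are equivalent, provided one of the two networks is controllable and observable.
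\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:directed}--\ref{thm:uniform}]
See Appendices B--D.
\end{proof}

\begin{remark}
The three proofs share one mechanism. By \eqref{eq:char}, equal poles mean that a polynomial $f_{\Phi'}-\kappa f_\Phi$ vanishes along the curve $X=G(s)$. If this polynomial depends on no more free numbers than the total effective order, then one subsystem can be replaced by an indeterminate gain. Repetition would replace them all and prove equivalence. The obstacle is that each replacement removes states while the unknown links remain. It is overcome by showing that, in a smallest counterexample, only parameters at the remaining subsystems matter.
\end{remark}

\subsection{Necessity of the Order Conditions}

\begin{theorem}\label{thm:converse}
Let the subsystems be scalar, with arbitrary parameters, and fix $b,c$. Fix a strongly connected graph with $m$ arcs and no parallel arcs. For almost every real $\Phi$ with this graph, there is an inequivalent real $\Phi'$ with the same graph and
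\begin{enumerate}
\item the same poles, if $m-N+1>n$;
\item the same transfer function, if $m-N+1>2n+1$.
\end{enumerate}
For symmetric matrices with a fixed pattern of $m$ links, the same conclusions hold when $m>n$ and $m>2n+1$, respectively.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

Take scalar proper subsystems of a common order $d$. On a strongly connected graph with all in-degrees equal to $r$, the poles suffice if $d\ge r+1$ and fail if $d\le r-1$. One transfer function fails if $r\ge2d+2$. On a loopless undirected $r$-regular graph, the poles suffice if $d>r/2$ and $d\ge2$, and fail if $d<r/2$.

\begin{remark}
High order alone is not enough. If all subsystems equal one scalar function $g(s)$, then $H=c^T(g^{-1}I-\Phi)^{-1}b$ depends on only $2N$ numbers. The proof of Theorem~\ref{thm:converse} then gives non-identifiability whenever $m-N+1>2N$, whatever the order of $g$.
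\end{remark}

\subsection{Asymptotic Properties of the Estimator}

\begin{theorem}\label{thm:consistent}
Let the true network lie in $\Theta$ and satisfy Assumption~\ref{as:reach}. Suppose that the hypotheses of Theorem~\ref{thm:directed}, part 2, or those of Theorem~\ref{thm:reciprocal}, hold for every candidate in $\Theta$, and that the subsystems are generic. If $\lambda_{\min}(\Gamma_M^T\Gamma_M)\to\infty$, then the distance from $\widehat\Phi$ to the set of matrices equivalent to $\Phi$ tends to zero in mean square.
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

In the reciprocal case, suppose that the nonzero weights in $\Theta$ are bounded away from zero. By \eqref{eq:sym}, the estimated topology is then exact with probability tending to one.

\section{Examples}

\textbf{Spring networks.} Consider flexible bodies, each with one attachment point, joined by springs to each other and to the ground. Suppose that their force-to-position transfer functions are generic with relative degree two. The matrix $\Phi$ is the negative of the stiffness matrix. It is symmetric with nonnegative off-diagonal entries, so equivalence means equality.

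If the springs between bodies form a forest, a nonempty set $T$ contains at most $2|T|-1$ links, diagonal entries included. Theorem~\ref{thm:reciprocal} therefore applies to bodies of order four. If these springs form a planar graph, $T$ contains fewer than $4|T|$ links, and order six suffices. For a connected planar assembly of any size, one force and one position measurement thus determine the layout and every stiffness, among all planar assemblies of the same bodies.

\textbf{Strictness of the order bound.} Take two generic scalar proper subsystems of order one, and let $\Phi=\diag\{\phi_1,\phi_2\}$. The poles are
\[
A_i+\frac{B_iC_i\phi_i}{1-D_i\phi_i},\qquad i=1,2 .
\]
Each is a nonconstant linear fractional function of $\phi_i$. Hence there is another diagonal matrix that exchanges the two poles, and it is not equivalent to $\Phi$. Here $n_i=r_i=1$, so the condition $n_i>r_i$ cannot in general be weakened to $n_i\ge r_i$.

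\section{Conclusions}

For known generic subsystems and static links, one actuator and one sensor determine a sparse interconnection of any size up to equivalence, provided every subsystem lies on a path between them. The required order of a subsystem depends only on local connectivity, and the bounds are nearly exact for pole data.

These are uniqueness results. The exceptional subsystems are not described explicitly, and the problem \eqref{eq:est} may be hard to solve and badly conditioned. Dynamic links, singular descriptor matrices, and the remaining factor of about two for transfer function data are left open.

\appendix

\subsection{Proof of Lemma~\ref{lem:minimal}}

Well-posedness, controllability and observability are Zariski-open conditions on the parameters. It therefore suffices to give well-posed examples with each of the last two properties. Take $G_i=\alpha_ig_i\beta_i^T$, with $g_i$ scalar. Choose the vectors $\alpha_i,\beta_i$ so that $\beta_i^T\Phi_{ij}\alpha_j$, $\beta_i^Tb_i$ and $c_i^T\alpha_i$ are nonzero whenever the corresponding blocks are. This reduces the problem to scalar subsystems.

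Let $g_i=U_i/V_i$, with $U_i,V_i$ coprime, $V_i$ monic of degree $n_i$, and $\deg U_i\le n_i-\max(\delta_i,1)$. Use the controllable canonical form. The network is well posed because $D=0$.

Suppose that $s_0$ is an uncontrollable mode with left eigenvector $(\xi_i)$. Let $w$ be the row vector with entries $w_i=\xi_iB_i$. Then
\[
\xi_i(s_0I-A_i)=(w\Phi)_iC_i,\qquad wb=0 .
\]
Controllability of the subsystems gives $w\ne0$. Multiplying on the right by $(1,s_0,\dots,s_0^{n_i-1})^T$ yields
\begin{equation}\label{eq:pbh}
w_iV_i(s_0)=(w\Phi)_iU_i(s_0).
\end{equation}

Let $J$ be the set of $i$ with $(w_i,(w\Phi)_i)\ne(0,0)$. Then $w$ is supported on $J$, and satisfies $wb=0$ and $(w\Phi)_i=0$ for $i\notin J$. Since $J$ is reachable from the actuator, at least one of these equations is nontrivial on $\C^J$. By \eqref{eq:pbh}, the point
\[
\big([U_i(s_0):V_i(s_0)]\big)_{i\in J}=\big([w_i:(w\Phi)_i]\big)_{i\in J}
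\]
lies in a subset of $(\PP^1)^J$ of dimension at most $|J|-2$. This subset depends only on $J$, $\Phi$ and $b$.

For each $s_0$, this is a condition of codimension at least two on the coefficients of the $U_i,V_i$. Letting $s_0$ and $J$ vary leaves codimension at least one. So controllable examples exist. Observability follows by transposition. \hfill$\square$

\subsection{Two Facts About Cycle Weights}

For scalar nodes, the integrality in the next lemma is \cite[Prop.~7]{LinSturmfels}. The proof below applies Hilbert's null-cone argument and covers block matrices.

\begin{lemma}\label{lem:cycles}
The coefficients of $f_\Phi$ are integer polynomials in the cycle weights of $\Phi$. Conversely, every cycle weight is algebraic over the field generated by these coefficients.
\end{lemma}
\begin{proof}
Treat the entries of $\Phi$ as indeterminates. Call a monomial \emph{balanced} if its arcs have equal in-degree and out-degree at every node. Balanced monomials are products of cycle weights, and they span a graded $\Q$-algebra $\mathcal R$. By the Cauchy--Binet formula, each coefficient of $f_\Phi$ is, up to sign, a minor of $\Phi$ that uses equally many rows and columns from each node. It therefore lies in $\mathcal R$, which proves the first claim.

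Let $f_1,\dots,f_t$ be the coefficients other than the constant term. They are homogeneous of positive degree. If a complex matrix has a cycle, choose a shortest one, with weight $w$. For each node $i$ on it, keep only the entry $x_i$ of $X_i$ that joins the two ports used by the cycle. Set all other entries of $X$ to zero. A shortest cycle has no chords, so the determinant becomes $1-w\prod x_i$. Hence every cycle weight vanishes on the common zeros of the $f_a$.

By the Nullstellensatz, a power of each cycle weight has the form $\sum_ah_af_a$. Discarding unbalanced monomials, we may take $h_a\in\mathcal R$. Thus $\mathcal R/(f_1,\dots,f_t)$ is finite-dimensional. By induction on the degree, homogeneous representatives of a basis generate $\mathcal R$ as a module over $\Q[f_1,\dots,f_t]$. So $\mathcal R$ is integral over this ring.
\end{proof}

For a square matrix $W$ and a cyclic order $\gamma=(i_1,\dots,i_t)$ of a set of indices, put $W(\gamma)=W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ti_1}$.

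\begin{lemma}\label{lem:multiset}
Two matrices $W,W'$ over a field have equal principal minors if and only if, for every nonempty index set, there is a permutation $\pi$ of its cyclic orders with $W(\gamma)=W'(\pi\gamma)$ for all $\gamma$.
\end{lemma}
\begin{proof}
Sufficiency follows by expanding each minor over permutations and splitting these into cycles. For necessity, apply Lemma~\ref{lem:cggr}. A cyclic order that meets two strongly connected components has weight zero in both matrices. Within a component, diagonal similarity preserves all weights, and transposition reverses each cyclic order.

For \eqref{eq:ct}, reverse each maximal run of indices in the second block, or the whole order if it lies in that block. A passage $i,j_1,\dots,j_t,i'$ through the second block contributes
\[
\alpha_i\beta_{j_1}(W_2)_{j_1j_2}\cdots(W_2)_{j_{t-1}j_t}\,\mu_{j_t}\zeta_{i'} .
\]
The reversed passage contributes the same product in the new matrix.
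\end{proof}

\subsection{Replacing a Subsystem by an Indeterminate}

Let $k_0$ be the field generated over $\Q$ by the entries of $\Phi_+$ for Theorems~\ref{thm:directed} and~\ref{thm:reciprocal}. Let $k_0=\Q$ for Theorem~\ref{thm:uniform}. Allow the subsystem parameters and the quantified matrices to be complex. By Chevalley's theorem, the parameters for which a conclusion fails form a constructible set defined over $k_0$. Such a set lies in a hypersurface unless it contains all points with algebraically independent coordinates. We may therefore assume that \emph{the subsystem parameters are algebraically independent over $k_0$}. The conclusion of Lemma~\ref{lem:minimal} holds at such points in the setting of Theorems~\ref{thm:directed} and~\ref{thm:reciprocal}.

Put $\nu_i=\lfloor n_i/q_i\rfloor$. There is a countable algebraically closed field $k$, with $k_0\subset k\subset\C$, such that
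\begin{equation}\label{eq:mfd}
G_i=P_i+U_iV_i^{-1}
\end{equation}
with the following properties. The rational matrix $P_i$ has coefficients in $k$. The polynomial matrix $V_i$ is monic of degree $\nu_i$, and $\deg U_i\le\nu_i-\delta_i$. The free coefficients of all the $U_i,V_i$ are algebraically independent over $k$.

For $\delta_i\ge2$ this holds by definition, with $P_i=0$. Otherwise, omit the index $i$ and expand
\[
G=D+\sum_{l=1}^{n}\frac{\alpha_l\beta_l^T}{s-\lambda_l},
\]
with the first entry of each $\beta_l$ equal to one. This expansion has $n(p+q)+(1-\delta)pq$ parameters. Together with the $n^2$ entries of an eigenvector matrix, they determine the realization. They are therefore algebraically independent, jointly over all subsystems.

Let $P$ be the sum of $n-q\nu$ of the fractions. Let $k$ be the algebraic closure of the field generated over $k_0$ by the parameters of all the $P_i$. The rest of $G$ is generic of order $q\nu$, so all its controllability indices equal $\nu$. It thus has the form $UV^{-1}$. The pair $U,V$ has $q\nu(p+q)+(1-\delta)pq$ free coefficients. This is the number of remaining parameters, and those parameters are algebraic over the coefficients. Hence the coefficients are independent, which proves \eqref{eq:mfd}.

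The next lemma is a form of the criterion in \cite{Castillo}.

\begin{lemma}\label{lem:meet}
Let $Z$ be an irreducible closed subvariety of $\prod_j\PP^{d_j-1}$, and let $0\le w_j\le d_j-1$ be integers. Suppose that, for every index set $J$, the projection of $Z$ to the factors in $J$ has dimension at least $\sum_{j\in J}(d_j-1-w_j)$. Then $Z$ meets every product of linear subspaces of dimensions $w_j$.
\end{lemma}
\begin{proof}
Put $h_j=d_j-1-w_j$, and take a general point $z$ of $Z$. Let $\mathcal V_j\subset T_z^*Z$ be spanned by the differentials of affine coordinates on the $j$th factor. By generic smoothness, $\dim\sum_{j\in J}\mathcal V_j\ge\sum_{j\in J}h_j$ for every $J$. Under this condition, Rado's theorem \cite{Rado} provides $h_j$ vectors in each $\mathcal V_j$ that are jointly independent.

These vectors are differentials of affine functions vanishing at $z$. The functions define a product of linear subspaces that meets $Z$ transversally at $z$. By the implicit function theorem, all nearby products also meet $Z$. Since $Z$ is projective, the products that meet $Z$ form a Zariski-closed subset of a product of Grassmannians. This subset has an interior point, so it is the whole space.
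\end{proof}

\begin{lemma}\label{lem:release}
Let $S$ be a nonempty set of subsystems. Let $k\subset K\subset\C$ be a field with $\trdeg(K/k)\le\nb(S)$. Let $Q(X_S,y)$ be a polynomial over $K$, where $y$ is a vector of further indeterminates. If $Q(G_S(s),y)\equiv0$, then there is $i\in S$ with
\[
Q(G_{S\setminus\{i\}}(s),X_i,y)\equiv0 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Columns.} For $i\in S$, multiply $U_i$ and $V_i$ on the right by a constant square matrix $R_i$. Choose the entries of all the $R_i$ algebraically independent over the field generated by $K$ and the coefficients in \eqref{eq:mfd}. This does not change $G_i$. All coefficients of the new matrices, including the leading ones, are algebraically independent over $k$.

Let $\mathcal J$ be the set of columns of the matrices $\col\{U_iR_i,V_iR_i\}$. For a column $j$ of subsystem $i$, let $a_j\in\C^{d_j}$ be its coefficient vector, and put $w_j=\nu_i-\delta_i$. Then $\sum_jw_j=\nb(S)$.

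\emph{Step 2: An extremal set.} For $J\subset\mathcal J$, define
\[
\varphi(J)=\sum_{j\in J}(d_j-w_j)-\trdeg(K(a_J)/K).
\]
Transcendence degree is submodular, so $\varphi$ is supermodular. Its maximizers are therefore closed under intersection, and there is a smallest maximizer $T$. Moreover,
\[
\varphi(\mathcal J)\le\trdeg(K/k)-\nb(S)\le0=\varphi(\emptyset).
\]
If $\mathcal J$ were a maximizer, then $\emptyset$ would be one too. Hence $T\ne\mathcal J$.

Permuting the columns of one $R_i$ defines a field automorphism that fixes $K$ and permutes the corresponding $a_j$. It preserves $\varphi$, and hence $T$. Thus $T$ consists of all columns of a proper subset $S_0$ of $S$.

\emph{Step 3: Degeneration to constants.} Let $K_1$ be the algebraic closure of $K(a_T)$ in $\C$. Let $Z\subset\prod_{j\notin T}\PP^{d_j-1}$ be the smallest closed subvariety defined over $K_1$ that contains $([a_j])_{j\notin T}$. It is irreducible. For $J$ disjoint from $T$, the inequality $\varphi(T\cup J)\le\varphi(T)$ gives
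\[
\trdeg(K_1(a_J)/K_1)\ge\sum_{j\in J}(d_j-w_j).
\]
Passing to projective coordinates loses at most one dimension per column. So $Z$ satisfies the hypothesis of Lemma~\ref{lem:meet}.

Choose arbitrary constant matrices $\Omega_i\in\C^{p_i\times q_i}$ for $i\in S\setminus S_0$. If $j$ is the $l$th column of subsystem $i$, consider the vectors
\[
E(s)\cdot\big(\text{column $l$ of }\col\{\Omega_i,I\}\big),\qquad\deg E\le w_j,
\]
where $E$ is a scalar polynomial. They form a projective subspace of dimension $w_j$. By Lemma~\ref{lem:meet}, $Z$ contains a point in the product of these subspaces. At this point each denominator matrix is diagonal and nonsingular, and each matrix fraction equals $\Omega_i$.

\emph{Step 4: Conclusion.} Treat the columns outside $T$ as variables, forming matrices $\widetilde U_i,\widetilde V_i$. For large $\ell$, the expression
\[
Q\big(G_{S_0},(P_i+\widetilde U_i\widetilde V_i^{-1})_{i\in S\setminus S_0},y\big)
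\prod_{i\in S\setminus S_0}(\det\widetilde V_i)^\ell
\]
is a polynomial in their coefficients. It is homogeneous in each column and has coefficients in $K_1(s)[y]$. It vanishes at the actual columns. Clearing denominators and comparing powers of $s$ and $y$ shows that it vanishes on $Z$.

Step 3 now gives $Q(G_{S_0},(P_i+\Omega_i)_i,y)\equiv0$ for all constant $\Omega_i$. Therefore $Q(G_{S_0}(s),X_{S\setminus S_0},y)\equiv0$. Substituting $G_j(s)$ for $X_j$ for all but one $j\in S\setminus S_0$ completes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:directed}--\ref{thm:uniform}}

\emph{Step 1: Mixed networks.} A mixed network has a set $S$ of the given subsystems, called dynamic nodes, and a finite set $O$ of scalar free nodes with indeterminate gains $y_o$. For complex interconnection matrices $\Psi,\Psi'$ on $S\cup O$ and for $\kappa\in\C$, put
\[
F(X_S,y)=f_{\Psi'}(X_S,y)-\kappa f_\Psi(X_S,y).
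\]
Call $(\Psi,\Psi',\kappa)$ a \emph{counterexample} if $F\ne0$ but $F(G_S(s),y)\equiv0$. If instead $F=0$, the constant term gives $\kappa=1$, so the matrices are equivalent.

By \eqref{eq:char}, inequivalent matrices with equal poles give a counterexample with $O=\emptyset$. Suppose next that two networks have the same transfer function and that one is controllable and observable, as Lemma~\ref{lem:minimal} ensures in Theorems~\ref{thm:directed} and~\ref{thm:reciprocal}. Both realizations have order $n$, so both are minimal and their poles agree. This reduces the last statement of Theorem~\ref{thm:reciprocal} to the first. By \eqref{eq:aug}, inequivalent triples then give a counterexample $(\Phi_+,\Phi'_+,\kappa)$ with one free node.

It therefore suffices to exclude counterexamples in three classes, under the order hypotheses of the respective theorems.
\begin{itemize}
\item[(C1)] The entries of $\Psi$ lie in $k$. For $i\in S$, block row $i$ of $\Psi'$ has at most $r_i$ nonzero entries.
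\item[(C2)] All nodes are scalar, both matrices are symmetric, and the entries of $\Psi$ lie in $k$. Every nonempty $T\subset S$ contains fewer than $\nb(T)$ links of $\Psi'$.
\item[(C3)] In each matrix and for each $i\in S$, block row $i$ and block column $i$ together hold at most $e_i$ nonzero entries.
\end{itemize}

\emph{Step 2: A smallest counterexample.} Within one class, choose a counterexample with $|S|$ minimal, and then with $|O|$ minimal. Clearly $S\ne\emptyset$. It has two properties.
\begin{itemize}
\item[(P1)] For every $o\in O$, the polynomial $F$ vanishes at $y_o=0$. Hence, if $O\ne\emptyset$, then $\kappa=1$ and the matrices obtained by deleting any one free node are equivalent.
\item[(P2)] No divisor $Q$ of $F$ with $Q(G_S(s),y)\equiv0$ has its coefficients in a field $K\supset k$ with $\trdeg(K/k)\le\nb(S)$.
\end{itemize}

Property (P1) holds because deleting a free node preserves the class.

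If (P2) failed, Lemma~\ref{lem:release} would give $i\in S$ with $F(G_{S\setminus\{i\}}(s),X_i,y)\equiv0$. Choose a monomial of $F$ with nonzero coefficient. Since $\det(I-X\Psi)=\det(I-\Psi X)$, the polynomial $F$ is affine in each row and in each column of $X_i$. The entries of $X_i$ in this monomial therefore lie in distinct rows and distinct columns.

Set all other entries of $X_i$ to zero. The polynomial $F$ remains nonzero. Node $i$ becomes a possibly empty collection of scalar free nodes, one for each retained entry. The new interconnection matrices are submatrices of the old ones, up to reordering, and belong to the same class. This is a counterexample with fewer dynamic nodes, a contradiction.

The remaining steps contradict (P2) in each class.

\emph{Step 3: Class (C1).} Take $Q=F$. If $O=\emptyset$, adjoin $\kappa$ and the nonzero entries of $\Psi'$ to $k$. There are at most $1+\sum_{i\in S}r_i\le\nb(S)$ generators, which contradicts (P2).

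Now let $O\ne\emptyset$. By (P1) and Lemma~\ref{lem:cycles}, the coefficients of $F$ lie in the field $K$ generated over $k$ by the cycle weights of $\Psi'$. Call a cycle \emph{long} if it visits every free node. By the same two facts, all other cycles have weights in $k$. If there is no long cycle, then $K=k$ and we are done.

Otherwise fix a long cycle $\gamma$, and let $o^+$ be the next free node after $o$ along it. Let $\mathcal C$ be the strongly connected component containing $\gamma$. It contains every long cycle.

Remove from $\gamma$ the $|O|$ arcs that enter free nodes. This leaves one directed path, possibly trivial, starting at each free node. Extend these paths to a forest that spans $\mathcal C$ and consists of trees directed away from the free nodes. Write $o(j)$ for the root of the tree containing $j$.

The forest and $|O|-1$ of the removed arcs form an undirected spanning tree of $\mathcal C$. Replacing each $\Psi'_{ij}$ by $\tau_i\Psi'_{ij}\tau_j^{-1}$, with nonzero scalars $\tau_i$, preserves all cycle weights. We may therefore assume that the arcs of this spanning tree have weight one.

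Let $K'$ be generated over $k$ by the weights of two kinds of arcs within $\mathcal C$:
\begin{itemize}
\item[(a)] arcs that enter a dynamic node;
\item[(b)] arcs from a node $j$ to $o(j)^+$.
\end{itemize}
A dynamic node $i\in\mathcal C$ receives at most $r_i$ arcs of kind (a), one of which has weight one. It emits at most $p_i$ arcs of kind (b). The free nodes together emit at most $|O|$ arcs of kind (b). Among all arcs of kind (b), at least $|O|-1$ have weight one. Consequently
\[
\trdeg(K'/k)\le1+\sum_{i\in S\cap\mathcal C}(r_i+p_i-1)\le\nb(S),
\]
where the last inequality uses \eqref{eq:cond} and $S\ne\emptyset$.

Any other arc of $\mathcal C$ goes from a node $j$ to a free node $o'\ne o(j)^+$. This requires $|O|\ge2$. Follow the forest from $o(j)$ to $j$, then this arc, and then $\gamma$ from $o'$ to $o(j)$. The last part is empty if $o'=o(j)$.

This closed walk avoids $o(j)^+$. It thus decomposes into cycles that are not long, and its weight lies in $k$. The given arc occurs once in the walk, and all other arcs are of kind (a) or (b). The weight of the given arc therefore lies in $K'$. Hence $K\subset K'$, which contradicts (P2). This proves Theorem~\ref{thm:directed}.

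\emph{Step 4: Class (C2).} Again take $Q=F$. If $O=\emptyset$, then $\kappa$ and the links of $\Psi'$ are at most $\nb(S)$ numbers.

Otherwise $\kappa=1$. By (P1) and \eqref{eq:sym}, an entry of $\Psi'$ lies in $k$ unless its two indices include every free node. Up to symmetry, this leaves at most $|S|+1$ entries if $|O|=1$, one entry if $|O|=2$, and none if $|O|\ge3$. Since $|S|+1\le2|S|\le\nb(S)$, property (P2) is contradicted. This proves Theorem~\ref{thm:reciprocal}.

\emph{Step 5: Class (C3).} Put $e=\sum_{i\in S}e_i$, so that $2e+1\le\nb(S)$. If $O=\emptyset$, then $F$ is defined by $\kappa$ and at most $2e$ entries, which contradicts (P2).

Let $O\ne\emptyset$. The polynomial $F$ is affine in each $y_o$, so (P1) gives
\[
F=F_0(X_S)\prod_{o\in O}y_o,\qquad f_{\Psi_{SS}}=f_{\Psi'_{SS}}=:g .
\]
Some irreducible factor $Q$ of $F_0$ vanishes along $G_S(s)$. It suffices to find a nonzero multiple of $Q$ whose coefficients lie in a field with at most $2e+1$ generators over $k$. Indeed, a scalar multiple of $Q$ is then defined over the algebraic closure of that field, contrary to (P2).

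If $Q$ divides $g$, take $g$. Otherwise define
\[
W=\Psi_{OO}+\Psi_{OS}(I-X_S\Psi_{SS})^{-1}X_S\Psi_{SO},
\]
and define $W'$ likewise from $\Psi'$. The entries of both lie in $\C[X_S,1/g]$, and
\[
F=g\,\big[\det(I-\diag\{y\}W')-\det(I-\diag\{y\}W)\big].
\]
Thus $W$ and $W'$ have equal principal minors over the fraction field of $\C[X_S]/(Q)$, but not over $\C(X_S)$. Apply Lemma~\ref{lem:multiset} over both fields. It yields cyclic orders $\gamma,\gamma'$ such that $W(\gamma)-W'(\gamma')$ is nonzero but vanishes modulo $Q$.

Consider a factor $W_{oo'}$ of $W(\gamma)$. If the row $\Psi_{oS}$ is zero, this factor is constant. Otherwise divide it by a nonzero entry of that row. The quotient depends on $\Psi_{SS}$, on $\Psi_{So'}$, and on the ratios of $\Psi_{oo'}$ and of the other entries of $\Psi_{oS}$ to the chosen entry. The number of nonzero ratios is at most the number of nonzero entries of $\Psi_{oS}$.

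Each row index $o$ occurs at most once in $W(\gamma)$. Moreover, $\Psi_{SS}$, $\Psi_{SO}$ and $\Psi_{OS}$ together hold at most $e$ nonzero entries. Hence $W(\gamma)$ is a constant times a function defined over a field with at most $e$ generators, which include the nonzero entries of $\Psi_{SS}$. The same holds for $W'(\gamma')$.

One of the two constants is nonzero. Dividing by it leaves one further generator. Multiplying by a power of $g$ then gives the required multiple of $Q$. This proves Theorem~\ref{thm:uniform}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:converse}}

The poles are determined by the $n$ free coefficients of $\chi_\Phi$. The transfer function is determined by the $2n+1$ free coefficients of $\chi_\Phi$ and $\chi_\Phi H$. These coefficients are rational functions of the $m$ weights. At almost every real point, their Jacobian has locally constant rank. The real fibre through such a point therefore contains a manifold of dimension at least $m-n$ in the first case, and $m-2n-1$ in the second.

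By Lemma~\ref{lem:cycles}, the cycle weights take only countably many values on an equivalence class. On a strongly connected graph, they determine the arc weights up to diagonal similarity. The part of a class with the given graph thus lies in a countable union of manifolds of dimension $N-1$. It cannot contain a manifold of larger dimension. For symmetric matrices the class is finite by \eqref{eq:sym}, and the same argument applies. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:consistent}}

The transient decays exponentially, and the sampling gaps are bounded below. The sum of the squared transient samples is therefore at most a constant $C_0$. Once $\Gamma_M$ has full column rank,
\[
\mathbb E\|\widehat\eta-\eta\|^2\le
\frac{C_0+(2n+2)\sigma^2}{\lambda_{\min}(\Gamma_M^T\Gamma_M)}\longrightarrow0 .
\]
The true network belongs to $\Theta$, so \eqref{eq:est} gives $\|\eta(\widehat\theta)-\eta\|\le2\|\widehat\eta-\eta\|$.

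Two rational functions of degree at most $n$ that agree at the $2n+2$ points $\pm j\omega_l$ are equal. By Theorem~\ref{thm:directed} or~\ref{thm:reciprocal}, the equality $\eta(\theta)=\eta$ therefore implies that $\Phi'$ is equivalent to $\Phi$.

Fix $\varepsilon>0$. The candidates whose $\Phi'$ is at distance at least $\varepsilon$ from the equivalence class of $\Phi$ form a compact set. On this set the continuous function $\|\eta(\theta)-\eta\|$ is positive, so it is bounded away from zero. The distance in the theorem thus tends to zero in probability. It is bounded because $\Theta$ is compact, so it also tends to zero in mean square. \hfill$\square$

\end{document}
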